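\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\True}{\mathbf{T}}
\newcommand{\False}{\mathbf{F}}
\newcommand{\Unk}{\mathbf{U}}
\newcommand{\Ept}{E_{\mathrm{pt}}}
\newcommand{\Eone}{E_{\mathrm{one}}}
\newcommand{\Eav}{E_{\mathrm{av}}}
\newcommand{\cost}{\operatorname{cost}}

\title{Approximate Quantifiers with Shared Tags:\\
A Convergence Criterion and Sharp Rates\\ on Domains of Finite Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An approximate quantifier compares the volume of a solution set with a threshold
that the solver may pick from an interval. Quantifiers with the same tag must use
the same threshold. Ratschan proved that approximate solving converges if no tag
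is shared. We treat arbitrary sharing, for domains of finite volume, intervals of
positive width, and measurable enclosures of the atomic constraints. Solving
converges, at a linear rate, whenever no quantifier has its own dual with the same
tag in its scope. Under this condition one can even use a single choice of
thresholds for all values of the free variables. An input error $\delta$ then gives
an output error $O(\delta^{1/2^r})$, where $r$ is the nesting depth of the
quantifiers whose tag recurs in their scope. For prenex constraints that satisfy
the condition and have $n$ quantifiers and $m$ tags, the error is
$O(\delta^{1/(n-m+1)})$, and we extend this bound to a larger class. On the unit
interval, with thresholds in $(0,1)$ and in the worst case over all enclosures, the
condition is also necessary. If, moreover, there is a free variable, then the first
exponent is optimal for each $r$, and the second for each such prenex constraint.
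\end{abstract}

\section{Introduction}

First-order constraints over the real numbers are expensive to solve when they are
polynomial~\cite{DH}, and undecidable for richer function symbols~\cite{Rich}. It is
therefore natural to ask only for an approximate solution, which may leave a set of
small volume unclassified. For classical quantifiers, good approximations of the
atomic constraints do not suffice even for this. Ratschan~\cite{Rat04} overcame the
difficulty by \emph{approximate quantifiers}. The constraint $\exists^t x\,\chi$
says that the solutions $x$ of $\chi$ have volume greater than $q_t$, where the
solver may choose $q_t$ from an interval attached to the \emph{tag} $t$. His main
theorem~\cite[Section~8]{Rat04} states that the corresponding projection is
convergent: its output error tends to zero with its input error.

This yields convergence for \emph{free} constraints, in which different quantifiers
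have different tags. But tags were introduced in order to be shared. Sharing makes
$\chi\wedge\neg\chi$ false, it is needed for expanding $\leftrightarrow$, and it lets
a user give the word ``many'' one meaning throughout a constraint. For shared tags
the propagation in~\cite{Rat04} need not be correct, as is pointed out there.
Moreover, even for free constraints it may use different thresholds for different
values of the free variables.

In this paper we address both limitations. We assume that the domain has finite
volume, that all threshold intervals have positive width, and that the atomic
constraints are enclosed by measurable sets with total error $\delta$. The main
contributions are the following.

\begin{enumerate}
\item Call a constraint in negation normal form \emph{coherent} if no $\forall^t$
is in the scope of an $\exists^t$ with the same tag, or conversely. Every coherent
constraint is convergent in the sense of~\cite{Rat04}, with error $O(\delta)$. No
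other constraint is convergent (Theorems~\ref{thm:conv} and~\ref{thm:div}).

\item For a coherent constraint, a single choice of thresholds achieves error
$O(\delta^{1/2^r})$. Here $r$ is the nesting depth of those quantifiers whose tag
recurs in their scope. For every $r$ this exponent is best possible
(Theorems~\ref{thm:conv}, \ref{thm:lower} and~\ref{thm:tower}).

\item For \emph{one-sided} constraints, a class that contains all free constraints
and all Boolean combinations of coherent prenex constraints, the error of the best
single choice has the exact order $\delta^{1/\beta}$. The integer $\beta$ is read off
from the syntax tree. For a prefix with $n$ quantifiers and $m$ tags it is $n-m+1$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{enumerate}

The negative halves of these statements are proved on the domain $[0,1]$, for
thresholds in $(0,1)$, and those on rates need a free variable. Like the notion of
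convergence in~\cite{Rat04}, they concern the worst case over all input sets.
Particular atomic constraints may behave better.

The paper is organized as follows. In Section~\ref{sec:spec} we fix the language and
specify the problem. In Sections~\ref{sec:conv} and~\ref{sec:div} we prove that
coherence is sufficient and necessary for convergence. In Section~\ref{sec:upper} we
derive the improved rate for one-sided constraints, and in Section~\ref{sec:lower} we
prove the lower bounds on the rates. Section~\ref{sec:related} discusses related
work, and Section~\ref{sec:concl} concludes.

\section{Approximate Solving with Shared Tags}
\label{sec:spec}

We use the language of~\cite{Rat04}. Variables range over a space $D$ with a finite
measure $\mu$, which we scale, together with the thresholds, so that $\mu(D)=1$. We
also write $\mu$ for the product measures. Each tag $t$ has an \emph{annotation}, a
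compact interval of nonnegative numbers of width $w_t>0$. A \emph{choice} $q$ selects
a number $q_t$ from the annotation of each tag. Under this choice
$\exists^t x\,\chi$ is true iff the set of $x$ satisfying $\chi$ has measure greater
than $q_t$. We read $\forall^t x\,\chi$ as $\neg\exists^t x\,\neg\chi$.

The \emph{kind} of a quantifier is $\exists$ or $\forall$. Its \emph{level} is $q_t$
for $\exists^t$, and $1-q_t$ for $\forall^t$. Both kinds compare the volume of the
solution set of their scope with their level, the first by $>$ and the second by
$\geq$.

We fix a constraint $\phi$. After expanding abbreviations and moving negations
inward, it is built from literals, which we call \emph{leaves}, by $\wedge$, $\vee$,
$\exists^t$ and $\forall^t$. Bound variables are renamed apart. A sub-constraint
always means an occurrence of one. For a sub-constraint $\psi$, let $\Omega_\psi$ be
the space of assignments to the free variables of $\phi$ and to the variables bound
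above $\psi$. Throughout, $L$ is the number of leaves of $\phi$, $n$ its quantifier
depth, $m$ its number of tags, and $w$ the minimum of $1$ and all $w_t$.

As in~\cite{Rat04}, we assume a solver for atomic constraints. It delivers the
following information.

\begin{definition}
An \emph{enclosure} assigns to every leaf $\alpha$ two measurable functions
$\alpha^-\leq\alpha^+$ from $\Omega_\alpha$ to $\{0,1\}$. Its \emph{input error} is
$\delta=\sum_\alpha\delta_\alpha$, where $\delta_\alpha=\mu\{\alpha^-<\alpha^+\}$.
For a sub-constraint $\psi$ and $\theta\in\Omega_\psi$, let $\psi^\pm(\theta,q)$ be the
truth-value of $\psi$ at $\theta$ under $q$ when each leaf $\alpha$ is read as
$\alpha^\pm$. We call $\psi$ \emph{undetermined} at $(\theta,q)$ iff
$\psi^-(\theta,q)<\psi^+(\theta,q)$.
\end{definition}

By induction and Fubini's theorem, $\psi^-\leq\psi^+$, and both functions are jointly
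measurable. If $\psi=\Qu^t x\,\chi$ begins with a quantifier of level $\ell$, we put
$V^\pm(\theta,q)=\int\chi^\pm(\theta,a,q)\,d\mu(a)$. For either kind,
\begin{equation}\label{eq:level}
\psi^\pm=1\ \text{ if }V^\pm>\ell,\qquad\qquad \psi^\pm=0\ \text{ if }V^\pm<\ell .
\end{equation}

If the truth-value of each leaf lies between $\alpha^-$ and $\alpha^+$, then that of
$\phi$ under $q$ lies between $\phi^-$ and $\phi^+$. This holds for every pattern of
tags. It also holds if the actual solution sets are not measurable and are given, as
in~\cite{Rat04}, any volume between their inner and outer measure.

\begin{definition}
For an enclosure and a choice $q$, let $E(q)$ be the measure of the set of
$\theta\in\Omega_\phi$ such that $\phi$ is undetermined at $(\theta,q)$. The
\emph{pointwise error} $\Ept$ is the outer measure of the set of $\theta$ at which
$\phi$ is undetermined for all $q$. The \emph{single-choice error} is
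$\Eone=\inf_qE(q)$. The \emph{average error} $\Eav$ is the expectation of $E(q)$ when
the $q_t$ are independent and uniform on their annotations.
\end{definition}

Clearly $\Ept\leq\Eone\leq\Eav$. In the terminology of~\cite{Rat04}, the pairs
$(\phi^-(\cdot,q),\phi^+(\cdot,q))$ describe a biapproximate solution set of $\phi$,
and $\Ept$ is its error. Accordingly, we call $\phi$ \emph{convergent} iff for every
$\varepsilon>0$ there is a $\delta>0$ such that $\Ept\leq\varepsilon$ for all
enclosures of input error at most $\delta$. This property does not depend on which
literals stand at the leaves.

A small pointwise error is a rather weak guarantee. Take $\exists^t y\;y<x$ on
$[0,1]$ with annotation $[1/4,1/2]$. A solver may declare this true at $x=0.3$ and
false at $x=0.4$, although no threshold gives both answers. The single-choice error
belongs to the stronger specification in Figure~\ref{fig:spec}.

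\begin{figure}[htbp]
\hrule
\begin{description}
\item[\normalfont\textsc{Given:}] A constraint $\phi$ and an error bound $\varepsilon>0$.
\item[\normalfont\textsc{Find:}] One choice $q$ and sets $Y,N\subseteq\Omega_\phi$ such
that, under $q$, the constraint $\phi$ is true on $Y$ and false on $N$, and
$\mu(\Omega_\phi\setminus(Y\cup N))<\varepsilon$.
\end{description}
\hrule
\caption{Solving with a Single Choice}
\label{fig:spec}
\end{figure}

Note that a method that knows nothing but the enclosure cannot improve on
$\phi^\pm$. It can exclude neither that all leaves equal $\alpha^-$ nor that all
leaves equal $\alpha^+$. So it has no safe answer for $q$ at a point where $\phi$ is
undetermined under $q$. If $\phi$ is undetermined there under all choices, it has no
safe answer at all. Our lower bounds thus apply to every such method.

\section{Coherent Constraints are Convergent}
\label{sec:conv}

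Approximation fails when a volume equals the level it is compared with. The remedy
of~\cite{Rat04} is to move the level. If the same tag occurs again in the scope,
however, the volume moves too. Consider
\[
\exists^t x\,\forall^t y\;\; y\geq x
\]
on $[0,1]$. The inner constraint holds iff $x\leq q_t$, so its solution set has volume
exactly $q_t$, for every $q_t\in[0,1]$. If both quantifiers were existential, volume
and level would move in opposite directions. This suggests the following notions.

\begin{definition}
A quantifier is \emph{recurrent} iff its tag occurs in its scope. A constraint is
\emph{coherent} iff no quantifier has in its scope a quantifier with the same tag and
the other kind. A \emph{branch} is a path from the root of the syntax tree to a leaf.
The \emph{recurrence depth} $r$ is the largest number of recurrent quantifiers on a
branch.
\end{definition}

Boolean combinations of coherent constraints are coherent, whatever tags they share.
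Let $e(\psi)$ be the probability that $\psi$ is undetermined at a random pair
$(\theta,q)$, so that $e(\phi)=\Eav$. For a conjunction or disjunction $\psi$ of
$\chi_1$ and $\chi_2$ we have
\begin{equation}\label{eq:conn}
e(\psi)\leq e(\chi_1)+e(\chi_2).
\end{equation}
We first estimate the effect of one quantifier.

\begin{lemma}\label{lem:gap}
Let $\psi=\Qu^t x\,\chi$ be a sub-constraint of a coherent constraint. Then
$e(\psi)\leq\sqrt{e(\chi)/w_t}$. If the quantifier is not recurrent, then
$e(\psi)\leq e(\chi)/w_t$.
\end{lemma}

\begin{proof}
Fix $\theta$ and all $q_s$ with $s\neq t$. The level $\ell$ of the quantifier ranges over
an interval $J$ of length $w_t$. By coherence, every quantifier in $\chi$ with tag $t$
also has level $\ell$. Hence $V^-$ and $V^+$ are nonincreasing functions of $\ell$.

Let $A\subseteq J$ be the set of levels at which $\psi$ is undetermined, and $|A|$ its
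Lebesgue measure. By~\eqref{eq:level}, $V^-(\ell)\leq\ell\leq V^+(\ell)$ on $A$. So for
$\ell_1\leq\ell\leq\ell_2$ with $\ell_1,\ell_2\in A$,
\[
V^+(\ell)-V^-(\ell)\geq V^+(\ell_2)-V^-(\ell_1)\geq\ell_2-\ell_1 .
\]
The diameter of $A$ is at least $|A|$. Therefore $G=\int_J(V^+-V^-)\,d\ell$ satisfies
$G\geq|A|^2$. If the quantifier is not recurrent, then $V^\pm$ are constant, and
$G\geq w_t|A|$.

Now average over $\theta$ and the other $q_s$. The mean of $G$ is $w_te(\chi)$, and the
mean of $|A|$ is $w_te(\psi)$. Both claims follow, the first by Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\phi$ be coherent with recurrence depth $r$, and let $C=Lw^{-n}$. For every
enclosure with input error $\delta$,
\[
\Eone\leq\Eav\leq C\,\delta^{1/2^r}
\qquad\text{and}\qquad
\Ept\leq C^{2^r}\delta .
\]
In particular, $\phi$ is convergent.
\end{theorem}

\begin{proof}
The first bound is trivial for $\delta>1$. For $\delta\leq1$ we show that
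$e(\psi)\leq L_\psi w^{-n_\psi}\delta^{1/2^{r_\psi}}$ for every sub-constraint $\psi$,
where $L_\psi,n_\psi,r_\psi$ are the parameters of $\psi$. For a leaf,
$e(\alpha)=\delta_\alpha\leq\delta$. Connectives are covered by~\eqref{eq:conn}, and
quantifiers that are not recurrent by the second claim of Lemma~\ref{lem:gap}. For a
recurrent quantifier use the first claim, together with $\sqrt c\leq c$ for $c\geq1$.

For the second bound fix $\theta\in\Omega_\phi$. Substituting $\theta$ for the free
variables gives an enclosure for a closed constraint of the same form. Call its
input error $d(\theta)$. By Fubini's theorem $\int d\,d\mu=\delta$. If $\phi$ is
undetermined at $\theta$ for all $q$, then the average error for the closed constraint
is $1$, and the first bound gives $d(\theta)\geq C^{-2^r}$. By Markov's inequality, the
set of $\theta$ with this last property has measure at most $C^{2^r}\delta$.
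\end{proof}

So the specification in Figure~\ref{fig:spec} can be met by any enclosure with
$\delta<(\varepsilon/C)^{2^r}$. Suppose that $D=[0,1]$, that the annotations have
rational end-points, and that the enclosure consists of finitely many rational boxes,
with common denominator $d$. Then all volumes $V^\pm$ are multiples of $1/d$. Only the
position of each $q_t$ relative to these multiples matters, so a best choice can be
found by a finite search.

One can also fix the choice in advance. Along a nested sequence of enclosures with
$\delta\to0$, the errors $E(q)$ are nonincreasing and their mean tends to zero. Hence
$E(q)\to0$ for almost every $q$.

\section{Incoherent Constraints are not Convergent}
\label{sec:div}

For all lower bounds we use the \emph{standard setting}: $D=[0,1]$ with Lebesgue
measure, and all annotations are contained in $(0,1)$. We begin with some tools for
building enclosures.

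An \emph{instance} of a sub-constraint $\psi$ is an enclosure of its leaves that depends
only on variables bound within $\psi$. Its \emph{cost} is its input error. For an
instance, $\psi^-$ and $\psi^+$ are functions of $q$ alone. We use four constructions.

\begin{description}
\item[Constants.] The instance $\True$ sets $\alpha^-=\alpha^+=1$ for all leaves, and
$\False$ sets $\alpha^-=\alpha^+=0$. Both have cost $0$. As all levels lie in $(0,1)$,
they give $\psi^\pm=1$ and $\psi^\pm=0$, respectively.

\item[Lifting.] An instance of a sub-constraint $\chi$ of $\psi$ extends to an instance
of $\psi$ of the same cost, with $\psi^\pm=\chi^\pm$. On the path from $\psi$ to $\chi$,
give $\True$ to the other argument of each conjunction, and $\False$ to the other
argument of each disjunction. The quantifiers on this path see only the volumes $0$
and $1$, and so pass truth-values on unchanged. We lift without further mention. By
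$\Unk$ we denote an instance lifted from one leaf with $\alpha^-=0$ and $\alpha^+=1$. It
has cost $1$ and is always undetermined.

\item[Mixing.] A measurable family $(I_a)_{a\in[0,1]}$ of instances of $\chi$ gives an
instance of $\Qu^tx\,\chi$, by using $I_a$ where $x=a$. Its cost and its volumes
$V^\pm$ are the integrals of the costs and the truth-values of the $I_a$. We describe
a mixture by listing parts that occupy consecutive intervals. The part $p\cdot I$ is
an interval of length $p$ that carries $I$. A part $(I_c)_{c\in R}$ is a translate of
the interval $R$ that carries this family. The rest of $[0,1]$ carries $\False$.

\item[Steps.] Let $\chi$ contain a quantifier of level $\ell$, and let $b\in[0,1]$.
Mixing $b\cdot\True$ at that quantifier gives an instance of $\chi$ of cost $0$, which is
true for $\ell<b$ and false for $\ell>b$. We call it the \emph{step at $b$} for $\ell$.
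\end{description}

All families below are defined by finitely many linear inequalities in the variables
and parameters. So they are measurable.

\begin{theorem}\label{thm:div}
In the standard setting, let $\phi$ be a constraint that is not coherent. For every
$\delta>0$ there is an enclosure of input error at most $\delta$ with $\Ept=1$. Hence, in
this setting, a constraint is convergent if and only if it is coherent.
\end{theorem}

\begin{proof}
Take two nested quantifiers with the same tag and different kinds. If the outer one
has level $\ell$, then the inner one has level $1-\ell$. Put $\eta=\delta/2$. For
$a\in[0,1]$ let $b^\pm$ be the point of $[0,1]$ nearest to $1-a\pm\eta$. Let $I_a$ be the
mixture of $b^-\cdot\True$ and $(b^+-b^-)\cdot\Unk$ at the inner quantifier. Its cost is at
most $\delta$. By~\eqref{eq:level}, its lower truth-value is $0$ if $a>\ell-\eta$, and its
upper truth-value is $1$ if $a<\ell+\eta$.

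Mix $(I_a)_{a\in[0,1]}$ at the outer quantifier. For every choice,
\[
V^-\leq\max(0,\ell-\eta)<\ell<\min(1,\ell+\eta)\leq V^+ .
\]
So this instance is undetermined under every choice, and its cost is at most $\delta$.
Lift it to $\phi$. The last claim now follows from Theorem~\ref{thm:conv}.
\end{proof}

\section{A Faster Rate for One-Sided Constraints}
\label{sec:upper}

We return to an arbitrary probability space. The single-choice bound of
Theorem~\ref{thm:conv} loses a square root at each recurrent quantifier. We now show
that a monotonicity condition reduces this loss considerably.

\begin{definition}
A constraint is \emph{one-sided} iff, in each sub-constraint that begins with a
recurrent quantifier, no tag occurs with both kinds.
\end{definition}

One-sided constraints are coherent. They include the free constraints and the
coherent prenex constraints. They are closed under Boolean combinations and under
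quantification with a new tag.

For a branch, let $\psi_1,\dots,\psi_k$ be the sub-constraints on it that begin with a
quantifier, outermost first, and let $\psi_{k+1}$ be its leaf. Let $t_i$ be the tag of
the first quantifier of $\psi_i$. Let $T_i$ be the set of all tags in $\psi_i$, including
those off the branch. So $T_1\supseteq\dots\supseteq T_{k+1}=\emptyset$.

\begin{definition}
We classify the positions of a branch from the inside out. Position $k+1$ is
\emph{fresh}. For $i=k,\dots,1$, let $j$ be the smallest fresh position greater than
$i$. Position $i$ is \emph{repeated} if $t_i\in T_j$, and \emph{fresh} otherwise. The
\emph{repetition index} $\beta$ of $\phi$ is one plus the largest number of repeated
positions on a branch.
\end{definition}

The quantifier at a repeated position is recurrent, so $\beta\leq r+1$. In a prenex
constraint, a position is fresh iff its tag does not occur further inside, so
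$\beta=n-m+1$. In general, the tags off the branch matter. For example,
\[
\exists^1x\,\exists^2y\,\exists^3z\,
\bigl(\exists^1u\;P\ \vee\ \exists^2v\;P'\bigr)
\]
has $\beta=3$, although each branch carries four quantifiers and three tags.

The idea is to replace single choices by boxes of choices. Consider a sub-constraint
in which no tag occurs with both kinds. Each of its tags $t$ has one level $\ell_t$,
ranging over an interval $J_t$ of length $w_t$. We use the vector of these levels in
place of $q$. The functions $\psi^\pm$ of all its sub-constraints $\psi$ are nonincreasing
in this vector. For a box $B=\prod_t[u_t,v_t]\subseteq\prod_tJ_t$, we call $\psi$
\emph{blind on $B$ at $\theta$} iff $\psi^-(\theta,u)=0$ and $\psi^+(\theta,v)=1$. By
monotonicity, this means that $\psi$ is undetermined throughout $B$.

\begin{lemma}\label{lem:box}
In this situation, let $\psi$ be blind on $B$ at $\theta$.
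\begin{enumerate}
\item If $\psi$ is a conjunction or disjunction, one of its arguments is blind on $B$ at
$\theta$.
\item If $\psi=\Qu^tx\,\chi$, the set of $a$ such that $\chi$ is blind on $B$ at
$(\theta,a)$ has measure at least $v_t-u_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a conjunction, both arguments have upper truth-value $1$ at $v$, and one of them has
lower truth-value $0$ at $u$. Disjunctions are dual. For a quantifier, the set in
question is $\{a:\chi^+(\theta,a,v)=1\}\setminus\{a:\chi^-(\theta,a,u)=1\}$.
By~\eqref{eq:level}, the first of these sets has measure at least $v_t$, and the second
at most $u_t$.
\end{proof}

If no tag of $\phi$ occurs with both kinds, we may take $B=\prod_tJ_t$. The lemma then
gives $\Ept\leq\sum_\alpha\delta_\alpha/(w_{t_1}\cdots w_{t_k})$, where the product is
taken along the branch of $\alpha$. For one quantifier this is the estimate
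$\delta/w_t$ of~\cite{Rat04}. For the average error we use small boxes instead, and a
standard counting argument.

\begin{lemma}\label{lem:grid}
Divide a box in $\mathbb{R}^d$ into $K^d$ congruent closed cells, by dividing each side
into $K$ parts. A nonincreasing function from the box to $\{0,1\}$ is constant on all
but at most $dK^{d-1}$ cells.
\end{lemma}

\begin{proof}
Arrange the cells into maximal diagonal chains, in which the upper corner of each cell
is the lower corner of the next. Each chain starts with a cell that touches a lower
face of the box, so there are at most $dK^{d-1}$ chains. The function is nonconstant on
a cell only if it is $1$ at the lower corner and $0$ at the upper corner. This happens
at most once in each chain.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\phi$ be one-sided with repetition index $\beta$. For every enclosure with input
error $\delta$,
\[
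\Eone\leq\Eav\leq Lw^{-n}\,(2^{\beta-1}+2m)\,\delta^{1/\beta}.
\]
\end{theorem}

\begin{proof}
The case $\delta>1$ is trivial, and the case $\delta=0$ follows from
Theorem~\ref{thm:conv}. Let $0<\delta\leq1$.

\emph{Reduction to one leaf.} Pass from $\phi^-$ to $\phi^+$ by switching the leaves from
$\alpha^-$ to $\alpha^+$, one at a time. This writes $\Eav$ as the sum of the average
errors of $L$ enclosures. Each of them has input error at most $\delta$, and has
$\alpha^-=\alpha^+$ at all leaves but one. So it suffices to prove the bound, without the
factor $L$, for such an enclosure.

Let $\psi_1,\dots,\psi_{k+1}$ be the branch of the exceptional leaf. Sub-constraints off
this branch are never undetermined. Let $p$ be the first position whose quantifier is
recurrent, or $p=k+1$ if there is none. By~\eqref{eq:conn} and Lemma~\ref{lem:gap},
\begin{equation}\label{eq:top}
e(\phi)\leq w^{-(p-1)}e(\psi_p).
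\end{equation}
If $p=k+1$ we are done, since $e(\psi_{k+1})\leq\delta$. Otherwise no tag occurs in
$\psi_p$ with both kinds, and we can speak of blindness within $\psi_p$.

\emph{Counting blind cells.} Divide each $J_t$, $t\in T_p$, into $K$ equal parts. For
$p\leq i\leq k+1$ let $P_i$ be the probability that $\psi_i$ is blind on a uniformly
random cell at a random $\theta\in\Omega_{\psi_i}$. Then $P_{k+1}\leq\delta$.

Sub-constraints off the branch are never blind. So, by Lemma~\ref{lem:box}, the following
holds for $p\leq i\leq k$ and every box $B$:
\begin{quote}
$(*)$\quad If $\psi_i$ is blind on $B$ at $\theta$, then $\psi_{i+1}$ is blind on $B$ at
$(\theta,a)$ for a set of $a$ whose measure is at least the length of the $t_i$-side of
$B$.
\end{quote}
Applied to cells, this gives
\begin{equation}\label{eq:one}
P_i\leq w^{-1}K\,P_{i+1}.
\end{equation}
We can save one factor $K$ if the tag disappears further down. We claim that
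\begin{equation}\label{eq:block}
P_i\leq w^{-(j-i)}K^{j-i-1}P_j\qquad\text{if }p\leq i<j\leq k+1\text{ and }t_i\notin T_j .
\end{equation}
To see this, fix $\theta\in\Omega_{\psi_i}$ and a \emph{column}, that is, a set of $K$
cells that differ only in their $t_i$-side. Let $\nu$ be the number of cells of the column
on which $\psi_i$ is blind at $\theta$. If $\nu\geq1$, let $B$ be the smallest box containing
these cells. Its lower corner is that of the first of them, and its upper corner that of
the last. So $\psi_i$ is blind on $B$. The $t_i$-side of $B$ has length at least $\nu w/K$,
and every side has length at least $w/K$. By $j-i$ applications of $(*)$, the extensions of
$\theta$ at which $\psi_j$ is blind on $B$ have measure at least $\nu(w/K)^{j-i}$. Since
$\psi_j^\pm$ do not depend on $\ell_{t_i}$, at each of these extensions $\psi_j$ is blind on
\emph{every} cell of the column. The mean of $\nu$ over $\theta$ and the columns is $KP_i$.
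Hence $P_j\geq KP_i(w/K)^{j-i}$, which is~\eqref{eq:block}.

Starting at $p$, apply~\eqref{eq:one} until a fresh position is reached. Then
apply~\eqref{eq:block} from each fresh position to the next. Each repeated position
contributes one factor $K$, and fresh positions contribute none. Thus
\[
P_p\leq w^{-(k+1-p)}K^{\beta-1}\delta .
\]

\emph{The other cells.} Fix $\theta$. If a cell contains a point at which $\psi_p$ is
undetermined, then $\psi_p$ is blind on it, or one of $\psi_p^-,\psi_p^+$ is nonconstant on
it. By Lemma~\ref{lem:grid}, $e(\psi_p)\leq P_p+2m/K$. With~\eqref{eq:top} we obtain
\[
e(\phi)\leq w^{-n}\bigl(K^{\beta-1}\delta+2m/K\bigr).
\]
Now take $K=\lceil\delta^{-1/\beta}\rceil\leq2\delta^{-1/\beta}$.
\end{proof}

\section{The Rates are Optimal}
\label{sec:lower}

We first show that every repeated position really costs what Theorem~\ref{thm:upper}
charges for it. We build instances that are undetermined on a thin slab of level
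vectors. At a fresh position we tilt the slab in the directions of the new tags. At a
repeated position, the tilt allows us to keep the volume close to the level along the
whole slab, using exactly known sets. A small amount of uncertainty then suffices.

\begin{theorem}\label{thm:lower}
In the standard setting, let $\phi$ be a coherent constraint with a free variable and
with repetition index $\beta$. There is an integer $M$ such that, for all sufficiently
small $\delta>0$, some enclosure of input error at most $\delta$ has
$\Eone\geq\delta^{1/\beta}/M$.
\end{theorem}

\begin{proof}
Fix a branch with $\beta-1$ repeated positions, and let $\Lambda=\{t_1,\dots,t_k\}$. By
coherence, all quantifiers on the branch with a given tag $t\in\Lambda$ have the same level
$\ell_t$. Let $J_t$ be its range. Choose $\kappa\in(0,1/2]$ such that all annotations lie in
$[\kappa,1-\kappa]$. Put
\[
h=\frac{\kappa}{2m+2},\qquad R=[-h,(m+1)h],
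\]
so that $|R|\leq\kappa$. Let $0<\varepsilon\leq h$. Cover $\prod_{t\in\Lambda}J_t$ by $M$ cubes
$z+[0,h]^\Lambda$ with $z\in\prod_{t\in\Lambda}J_t$, where $M$ does not depend on
$\varepsilon$. For the moment, fix one cube, consider only choices whose level vector lies
in it, and write $\xi_t=\ell_t-z_t\in[0,h]$.

For a position $i$ let $S_i=T_j\cap\Lambda$, where $j$ is the smallest fresh position with
$j\geq i$. Put $\sigma_i=\sum_{s\in S_i}\xi_s$, and note that $\sigma_i\pm\varepsilon\in R$. If
$i$ is repeated, then $t_i\in S_i=S_{i+1}$. If $i\leq k$ is fresh, then $t_i\notin S_{i+1}$ and
$S_i\supseteq S_{i+1}\cup\{t_i\}$.

For $i\leq k$ and $s\in S_i\setminus\{t_i\}$, the scope of the first quantifier of $\psi_i$
contains a quantifier of level $\ell_s$. This is clear if $s=t_j$ for some $j>i$. Otherwise
$s=t_j$ for some $j<i$, and by coherence any occurrence of $s$ in $\psi_i$ will do. So in a
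mixture for $\psi_i$ we can use the family of steps at $z_s+b$ for $\ell_s$, where
$b\in[0,h]$. We call this part the \emph{$s$-ramp}. It has length $h$ and cost $0$, and it
contributes $h-\xi_s$ to both $V^-$ and $V^+$.

For $i=k+1,\dots,1$ we construct instances $(I_{i,c})_{c\in R}$ of $\psi_i$ such that
\begin{equation}\label{eq:slab}
\psi_i^\pm=1\ \text{ if }\sigma_i<c\pm\varepsilon,\qquad\qquad
\psi_i^\pm=0\ \text{ if }\sigma_i>c\pm\varepsilon,
\end{equation}
and
\begin{equation}\label{eq:cost}
\int_R\cost(I_{i,c})\,dc\leq(2\varepsilon)^{1+g_i},
\end{equation}
where $g_i$ is the number of repeated positions $\geq i$.

\emph{The leaf.} Here $\sigma_{k+1}=0$. Let $\psi_{k+1}^\pm$ be the constant $1$ if
$c\pm\varepsilon>0$, and $0$ otherwise. The cost is $1$ for $-\varepsilon<c\leq\varepsilon$, and
$0$ otherwise.

\emph{A fresh position $i\leq k$.} Let $t=t_i$ and $A=S_i\setminus(S_{i+1}\cup\{t\})$. We mix
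the whole family $(I_{i+1,c'})_{c'\in R}$, the $s$-ramps for $s\in A$, and $p\cdot\True$, where
\[
p=z_t+c-(m+1+|A|)h .
\]
This is possible, since $p\geq\kappa-(2m+2)h=0$ and the total length is
$z_t+c+h\leq1-\kappa+(m+2)h\leq1$. By~\eqref{eq:slab} for $i+1$, the first part contributes
$(m+1)h-\sigma_{i+1}\pm\varepsilon$ to $V^\pm$. Adding the other parts gives
\[
V^\pm-\ell_t=c\pm\varepsilon-\sigma_i ,
\]
and~\eqref{eq:slab} follows from~\eqref{eq:level}. For each $c$ the cost is
$\int_R\cost(I_{i+1,c'})\,dc'$. As $|R|\leq1$, we get~\eqref{eq:cost}.

\emph{A repeated position $i$.} Let $t=t_i$ and $A=S_i\setminus\{t\}$. We mix
$2\varepsilon\cdot I_{i+1,c}$, the $s$-ramps for $s\in A$, and $p\cdot\True$, where
\[
p=z_t+c-\varepsilon-|A|h .
\]
Here $p\geq\kappa-(m+1)h\geq0$, and the total length is $z_t+c+\varepsilon\leq1$. Now
$\sigma_i=\sigma_{i+1}$, and
\[
V^\pm-\ell_t=c-\varepsilon-\sigma_i+2\varepsilon\,\psi_{i+1}^\pm .
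\]
If $\sigma_i<c\pm\varepsilon$, then $\psi_{i+1}^\pm=1$ and the right side is positive. If
$\sigma_i>c\pm\varepsilon$, then $\psi_{i+1}^\pm=0$ and the right side is negative. This
proves~\eqref{eq:slab}. The cost is multiplied by $2\varepsilon$, which proves~\eqref{eq:cost}.

Finally, lift $I_{1,c}$ to $\phi$, for each of the $M$ cubes. Split the range of one free
variable into $M$ equal intervals, one for each cube, and let $c$ run affinely through $R$ on
each of them. The resulting enclosure has input error at most $(2\varepsilon)^\beta/|R|$. The
level vector of any choice $q$ lies in some cube. For this cube, $\phi$ is undetermined
whenever $|c-\sigma_1|<\varepsilon$. Therefore $E(q)\geq2\varepsilon/(M|R|)$. For small $\delta$
we may take $2\varepsilon=(|R|\delta)^{1/\beta}$, and the claim follows from $|R|\leq1$.
\end{proof}

\begin{corollary}
In the standard setting, let $\phi$ have a free variable, and let $W(\delta)$ be the
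supremum of $\Eone$ over all enclosures of input error at most $\delta$. As $\delta\to0$:
\begin{enumerate}
\item If $\phi$ is one-sided, then $W(\delta)=\Theta(\delta^{1/\beta})$. In particular,
$W(\delta)=\Theta(\delta^{1/(n-m+1)})$ if $\phi$ is prenex and coherent.
\item $W(\delta)=O(\delta)$ if and only if $\phi$ has no recurrent quantifier.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. If no quantifier is
recurrent, then Theorem~\ref{thm:conv} applies with $r=0$. Otherwise take a branch through
two quantifiers with the same tag, the outer one at position $i$. Then $t_i\in T_{i+1}$, so
one of the positions $i$ and $i+1$ is repeated, and $\beta\geq2$. Now apply
Theorem~\ref{thm:lower} if $\phi$ is coherent, and Theorem~\ref{thm:div} if it is not.
\end{proof}

One might suspect that the order $\delta^{1/\beta}$ holds for all coherent constraints, and
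that the repeated square roots in Theorem~\ref{thm:conv} are an artifact of its proof. This
is not so. Give all tags the annotation $[1/4,1/3]$, and define
\[
\phi_1=\exists^1x_1\,\exists^1y_1\;P_1,\qquad
\phi_r=\exists^rx_r\,\exists^ry_r\,\bigl(\phi_{r-1}\wedge\forall^{r-1}z_r\;P_r\bigr),
\]
where the $P_i$ are atomic and $P_1$ contains a variable that remains free. The constraint
$\phi_r$ is coherent. Its recurrence depth is $r$, and its repetition index is $r+1$.

\begin{theorem}\label{thm:tower}
In the standard setting, for all $r\geq1$ and $0<\delta\leq1$ there is an enclosure for
$\phi_r$ of input error at most $\delta$ with $\Eone\geq\frac12\delta^{1/2^r}$.
\end{theorem}

\begin{proof}
We write $[\,\cdot\,]$ for the truth-value of a condition. By induction on $r$ we show: for
every integer $K\geq1$ and every $c\in[1/4,1/2]$ there is an instance of $\phi_r$ of cost at
most $K^{-2^r}$ with
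\begin{equation}\label{eq:window}
\phi_r^-=[q_r<c],\qquad\phi_r^+=[q_r<c+\varepsilon],\qquad
\text{where }\varepsilon=\frac1{4K}.
\end{equation}

For $r=1$, let $H$ be the mixture of $c\cdot\True$ and $\varepsilon\cdot\Unk$ at the inner
quantifier. Mix $c\cdot\True$ and $\varepsilon\cdot H$ at the outer one. The cost is
$\varepsilon^2$, and the outer volumes are $V^-=c+\varepsilon[q_1<c]$ and
$V^+=c+\varepsilon[q_1<c+\varepsilon]$. This gives~\eqref{eq:window}.

Let $r\geq2$, and put $c_j=1/4+j/(4K^2)$. For $0\leq j<K^2$ we define an instance $Z_j$ of the
conjunction in $\phi_r$. For $\phi_{r-1}$ use the induction hypothesis with the parameters
$K^2$ and $c_j$. For $\forall^{r-1}z_r\,P_r$ mix $(1-c_j)\cdot\True$, which has the truth-value
$[q_{r-1}\geq c_j]$. Then $Z_j$ has cost at most $(K^2)^{-2^{r-1}}=K^{-2^r}$. Its lower
truth-value is $0$, and its upper truth-value is $[c_j\leq q_{r-1}<c_{j+1}]$. So under every
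choice exactly one $Z_j$ is undetermined, and all others are false.

Split the $Z_j$ into $K$ groups of $K$ instances. For a group $G$, let $H_G$ be the mixture, at
$\exists^ry_r$, of $c\cdot\True$ and all $\varepsilon\cdot Z_j$ with $Z_j\in G$. Its total length
is $c+1/4\leq1$. Its lower truth-value is $[q_r<c]$. Its upper truth-value is
$[q_r<c+\varepsilon]$ if $G$ contains the undetermined $Z_j$, and $[q_r<c]$ otherwise.

At $\exists^rx_r$ mix $c\cdot\True$ and all $\varepsilon\cdot H_G$. If $q_r<c$, then
$V^\pm\geq c>q_r$. If $q_r\geq c$, then $V^-=c$ and $V^+=c+\varepsilon[q_r<c+\varepsilon]$. This
proves~\eqref{eq:window}. The cost of a mixture is at most the largest cost of an instance in
it, so the cost is at most $K^{-2^r}$. The induction is complete.

Now split the range of the free variable into $K$ equal intervals, and use
$c=1/4+j\varepsilon$ on the $j$-th one, for $0\leq j<K$. Under every choice, $\phi_r$ is
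undetermined on exactly one of these intervals. So $\Eone=1/K$. Take
$K=\lceil\delta^{-1/2^r}\rceil$.
\end{proof}

Since $2^r>r+1$ for $r\geq2$, this also shows that one-sidedness cannot be weakened to
coherence in Theorem~\ref{thm:upper}.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{Rat04}. The language, the tags, the notion of convergence and the
propagation of lower and upper sets all come from there. The second part of
Lemma~\ref{lem:box} is a version, for boxes of choices, of the lemma behind its main theorem.
That theorem concerns one projection, does not assume finite volume, and is applied to free
constraints and the pointwise error. We are not aware of an earlier convergence criterion, or
of earlier rates, for shared tags.

Later work on real constraints mostly keeps the classical quantifiers. It either requires
termination only on inputs that are stable under perturbation~\cite{Rat06,FRZ}, or accepts an
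answer for a perturbed input~\cite{GAC}. There the perturbation acts on the values of terms,
whereas our input error is a volume.

Logics with probability quantifiers also meet the problem of a volume that equals its
threshold. Keisler and Lotfallah~\cite{KL} and Koponen~\cite{Kop} prove almost sure quantifier
elimination on random finite structures for formulas that avoid critical thresholds. Dreier
and Rossmanith~\cite{DR} evaluate counting formulas on sparse graphs, and may decline to
answer if small changes of the thresholds affect the result. In their setting the structure is
known exactly, and the thresholds are changed separately.

Avoiding ties by a random threshold is a familiar device. It underlies the random rounding of
Saks and Zhou~\cite{SZ} and the design of replicable learning algorithms~\cite{ILPS}. The
second claim of Lemma~\ref{lem:gap}, and hence the case $r=0$ of Theorem~\ref{thm:conv}, is an
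instance of it. The usual argument needs the tested quantity to be independent of the
threshold, which fails at a recurrent quantifier. For nested existential quantifiers with one
tag, the threshold at which the truth-value changes is an iterated Sugeno
integral~\cite{Sug}, and the square root in Lemma~\ref{lem:gap} corresponds to the classical
bound of the Ky Fan distance by the square root of the $L^1$ distance. Switching one leaf at a
time, and the count in Lemma~\ref{lem:grid}, are standard arguments.

\section{Conclusion}
\label{sec:concl}

On domains of finite volume, convergence of approximate quantifiers does not need distinct
tags. In the standard setting, the only obstacle is a quantifier that has its own dual, with
the same tag, in its scope. In the absence of this obstacle one choice of thresholds serves all
variable assignments, up to an error that is a power of the input error.

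The results also suggest how to assign tags. Replace the tag $t$ of each quantifier by the pair
of $t$ and the quantifier depth of the sub-constraint that it begins. This relaxes the
constraint, since it admits more choices. But copies of a sub-constraint still behave equally,
so $\chi\wedge\neg\chi$ stays false. No quantifier is recurrent any more, and the single-choice
error becomes linear.

We have not determined the exact rate of every individual coherent constraint. If it is not
one-sided, Theorems~\ref{thm:conv} and~\ref{thm:lower} only place its exponent between $1/2^r$
and $1/\beta$. It remains open how to compute this exponent from the syntax tree.

\end{document}
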